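# PeelGAN: Optimal Boosting of Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGAN [1] builds a mixture of generative models by fitting each new component to reweighted data. Its convergence theorem requires the error of these fits to tend to zero. We determine what additive mixtures can achieve when that error, measured by an $f$-divergence, is only bounded by a constant $K$. If $f$ satisfies an explicit growth condition, a procedure that knows neither $f$ nor $K$ drives the divergence to zero. If it does not, no procedure improves on a single fit in the worst case. For every $f$ satisfying a doubling condition we find the optimal error of $T$ components up to constant factors. For $\chi^2$ we obtain $4K/T$ and show that the constant $4$ cannot be lowered, whereas AdaGAN's worst-case error is at least $K/2$ for every $T$ and every choice of its weights. Finally, the threshold in AdaGAN's weak learning condition turns out to be either $1$ or $\infty$, according to the same growth condition.

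## 1 Introduction

Suppose we train a generative model on recordings of birdsong. However we weight the recordings, the training algorithm reproduces only a tenth of them, and now and then it repeats one rare call far too often. We would like to run it many times and mix the results. Its two defects are then of very different kinds. A forgotten song can be supplied by a later component. An exaggerated call can only be diluted, since a mixture never takes mass away.

This suggests keeping some room in reserve. A procedure that always aims at an exact match with the data turns every exaggeration into an error. If it instead fills the data distribution gradually, most exaggerations land where more mass was going to be needed anyway. We show that a procedure of the second kind is optimal among all ways of building additive mixtures.

### 1.1 Boosting via Peeling

Let $P_d$ be the data distribution and $M$ the current model. The main theorem of Tolstikhin, Gelly, Bousquet, Simon-Gabriel and Schölkopf [1, Theorem 1] says that $D_f((1-\beta)M+\beta Q\,\|\,P_d)$ is minimized, for all differentiable $f$ at once, by
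$$
dQ^*_\beta=\tfrac1\beta\big(\lambda\, dP_d-(1-\beta)\,dM\big)_+, \tag{1}
$$
where $\lambda\in[\beta,1]$ normalizes. AdaGAN trains its next component on this target. They deduce exponential convergence when the component $Q$ and its target $R$ satisfy
$$
D_f(Q\,\|\,R)\le\gamma\, D_f(M\,\|\,P_d). \tag{2}
$$
For $R=Q^*_\beta$ they assume that $D_f$ is Hilbertian and $\gamma<\beta/4$ [1, Corollary 3]. For a second target they allow $\gamma<1$, provided $M$ misses less than $\beta$ of the data mass [1, Corollary 2].

Condition (2) asks for ever more accurate fits. We assume only that $D_f(Q\,\|\,R)\le K$, where $K$ is fixed and may be large. Our procedure treats each component as a model of the part of its target that it resembles most. It peels that part off and passes the rest to the next round.

> **Algorithm 1 (PeelGAN).**
> **Input:** weights $\alpha_1,\dots,\alpha_T>0$ with sum one.
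> Put $m_t=\alpha_t+\dots+\alpha_T$, $b_t=\alpha_t/m_t$ and $R_1=P_d$. For $t=1,\dots,T$:
> 1. Train a component $Q_t$ on the target $R_t$.
> 2. Among distributions $S$ with $b_tS\le R_t$, let $S_t$ be the one closest to $Q_t$, given by (5) below.
> 3. If $t<T$, put $R_{t+1}=(R_t-b_tS_t)/(1-b_t)$.
>
> **Output:** $M_T=\sum_t\alpha_tQ_t$.

The output is an ordinary mixture and is sampled exactly as in AdaGAN. Here are some instances of our results. The constants in the third and fourth rows depend on an upper bound for $K$.

| Each fit has error at most $K$ in | Mixture evaluated in | Optimal worst-case error |
|---|---|---|
| $\chi^2$ | $\chi^2$ | between $K/T$ and $4K/T$, with $4$ sharp |
| power divergence of order $p>1$ | the same | between $K/T^{p-1}$ and $p^pK/T^{p-1}$, with $p^p$ sharp |
| $\chi^2$ | Jensen–Shannon, reverse KL | $\Theta(K/T)$ |
| reverse KL | Jensen–Shannon | $\Theta(K/\log T)$ |
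| Jensen–Shannon, Hellinger, total variation, either KL | the same | $K$, for every $T$ |

### 1.2 Related Work

The strength of Condition (2) has been pointed out before [2, 3]. The closest response is that of Zhong et al. [2], who mix generators with a fixed total variation error by multiplicative weights. Their mixture gives every set that is not too small a constant fraction of its true probability. This bounds the model from below, but does not make its divergence small. To our knowledge, it was not known for which divergences a fixed error can be boosted to zero, or at what rate.

Grover and Ermon [4] and Cranko and Nock [3] build multiplicative models, and [3] obtains geometric rates from weak classifiers under a dominance assumption. Such models need a separate sampling method. Greedy additive methods such as that of Li and Barron [5] have $1/T$ rates, but need an optimal or nearly optimal step within a class of components. Qian and Ge [6] ask which divergences can be boosted in a supervised problem, with geometric medians in place of mixtures.

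Several of our ingredients are known. The distributions in Step 2 are the *trimmings* of robust statistics [7]. The best trimming, and its independence of $f$, is [1, Theorem 2] in other notation. Verine et al. [8] also derive it for budgeted rejection sampling, and bound its benefit in terms of the largest density ratio. Our Lemmas 3 and 4 allow that ratio to be unbounded. Repeated subtraction from a target goes back to the greedy rejection sampler of Harsha et al. [9]. Block and Polyanskiy [10] analyze approximate rejection sampling in total variation. We use the same tail estimate as they do and, in some lower bounds, two-valued density ratios like theirs. Planning for a fixed number of rounds is in the spirit of Freund's boost-by-majority [11].

Section 2 contains the upper and lower bounds, with the main theorems in Section 2.4 and the comparison with AdaGAN in Sections 2.5 and 2.6. Section 3 discusses the reweighting on a sample and gives a variant that needs no horizon. Longer proofs are in the appendix.

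## 2 Minimizing $f$-divergence with Weak Learners

### 2.1 Preliminaries and notations

**$f$-Divergences.** Let $\mathcal F$ be the set of convex functions $f:(0,\infty)\to[0,\infty)$ that vanish exactly at $1$. Put $f^\circ(x)=xf(1/x)$, define $f(0)$ and $f^\circ(0)$ as limits, and let $0\cdot\infty=0$. Given distributions $Q$ and $R$, let $u$ be the $R$-density of the absolutely continuous part of $Q$, and let $\sigma=1-\mathbb E_Ru$. Then
$$
D_f(Q\,\|\,R)=\mathbb E_Rf(u)+\sigma f^\circ(0).
$$
More generally, if a distribution $S$ has $R$-density $s$, then
$$
D_f(Q\,\|\,S)=\mathbb E_R\psi_u(s)+\sigma f^\circ(0),\qquad
\psi_u(s)=\begin{cases}uf^\circ(s/u),&u>0,\\ sf(0),&u=0.\end{cases} \tag{3}
$$
The divergence is jointly convex and its largest value is $f(0)+f^\circ(0)$. The ratio $f(x)/x$ is nondecreasing on $[1,\infty)$ with limit $f^\circ(0)$. Every subgradient of $f^\circ$ is at most $f(0)$.

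For $p>1$, the *power divergence* $D_p$ is given by $f_p(x)=x^p-1-p(x-1)$. It equals $\mathbb E_Ru^p-1$ when $Q\ll R$, and $D_2=\chi^2$. As in [1], *reverse KL* means $f(x)=x\log x-x+1$.

**Weak Learners.** An *$(f,K)$-learner* receives a target $R\ll P_d$ and returns any distribution $Q$ with $D_f(Q\,\|\,R)\le K$. A *$T$-mixture* of a learner is any convex combination of at most $T$ of its answers.

Our upper bounds hold for every $P_d$ and use the learner's guarantee only on the targets actually submitted. In all lower bounds, $P_d$ is uniform on $[0,1]\subset\mathbb R$. A lower bound on all $T$-mixtures applies to every way of building the mixture, including adaptive and randomized ones that choose the weights at the end.

### 2.2 Upper Bounds

Call a distribution $S$ a *$b$-trimming* of $R$ if $bS\le R$. The first lemma uses joint convexity in the same way as [1, Lemma 1].

**Lemma 1.** *For any components $Q_t$, any choice of $b_t$-trimmings $S_t$ in Algorithm 1, and every $f\in\mathcal F$,*
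$$
D_f(M_T\,\|\,P_d)\le\sum_{t=1}^T\alpha_t\,D_f(Q_t\,\|\,S_t). \tag{4}
$$

**Proof.** For $t<T$, Step 3 says that $m_tR_t=\alpha_tS_t+m_{t+1}R_{t+1}$. Since $b_T=1$, we have $S_T=R_T$. Hence $P_d=\sum_t\alpha_tS_t$, and joint convexity gives (4). ∎

### 2.3 Optimal Upper Bounds

Fix $Q$, $R$ and $b\in(0,1]$. The function $B(\tau)=\mathbb E_R\min(1,u/\tau)$ is continuous and nonincreasing on $(0,\infty)$, with limits $R(u>0)$ and $0$. If $R(u>0)>b$, choose $h$ with $B(h)=b$ and set
$$
dS=\tfrac1b\min(1,u/h)\,dR. \tag{5}
$$
In the *degenerate case* $R(u>0)\le b$, we read (5) as follows. The $R$-density of $S$ is $1/b$ on $\{u>0\}$, and on $\{u=0\}$ it is the constant that makes $S$ a distribution. Throughout this subsection, $S$ denotes the trimming (5).

**Lemma 2** (essentially [1, Theorem 2]). *For every $f\in\mathcal F$, the trimming $S$ minimizes $D_f(Q\,\|\,\cdot)$ among the $b$-trimmings of $R$. In particular, $D_f(Q\,\|\,S)\le D_f(Q\,\|\,R)$.*

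**Proof.** See Appendix A.1, which includes singular parts and the degenerate case. ∎

The rates come from measuring how much smaller $D_f(Q\,\|\,S)$ is.

**Lemma 3.** *For all $p>1$, we have $D_p(Q\,\|\,S)\le b^{p-1}D_p(Q\,\|\,R)$.*

**Proof.** We may assume that $D=D_p(Q\,\|\,R)$ is finite, so $Q\ll R$. In the degenerate case, $D_p(Q\,\|\,S)=b^{p-1}(1+D)-1\le b^{p-1}D$. Otherwise $dQ/dS=b\max(u,h)$, and
$$
1+D_p(Q\,\|\,S)=b^{p-1}(1+D+\Delta),\qquad \Delta=\mathbb E_R\big[u\,(h^{p-1}-u^{p-1})_+\big].
$$
It remains to show that $\Delta\le b^{1-p}-1$. Put $F(\tau)=\mathbb E_R[u\mathbf 1_{u<\tau}]$. By Tonelli's theorem,
$$
\Delta=(p-1)\int_0^h\tau^{p-2}F(\tau)\,d\tau,\qquad B(x)=B(0+)-\int_0^x\tau^{-2}F(\tau)\,d\tau .
$$
Thus $B$ is absolutely continuous on $[0,h]$, where it takes values in $[b,1]$. Moreover, $\tau B(\tau)=\mathbb E_R\min(\tau,u)\le1$, so $B(\tau)^{-p}\ge\tau^p$. Therefore
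$$
b^{1-p}-1\ \ge\ B(h)^{1-p}-B(0+)^{1-p}=(p-1)\int_0^hB(\tau)^{-p}\tau^{-2}F(\tau)\,d\tau\ \ge\ \Delta. \qquad ∎
$$

In the general case we let the mixture be evaluated in a second divergence. For $f,g\in\mathcal F$ with $g\le f$, define
$$
\Lambda(x)=\sup_{v>1}\frac{x\,g(v)}{f(xv)}\quad(x\ge1),\qquad \Lambda(x)=\Lambda(1)\quad(0<x<1). \tag{6}
$$
This function is nonincreasing and takes values in $(0,1]$.

**Lemma 4.** *For every $K_0>0$ there is a constant $C=C(f,g,K_0)$ such that $D_f(Q\,\|\,R)\le K_0$ implies*
$$
D_g(Q\,\|\,S)\le C\,\Lambda\!\left(\tfrac1{4b}\right)D_f(Q\,\|\,R).
$$

**Proof.** See Appendix A.2. ∎

**Remark 1.** Suppose the learner's only defect is mode collapse, in the sense that $bQ_t\le R_t$ for a fixed $b\in(0,1)$. Take $b_t=b$ for $t<T$. Then $Q_t$ is itself a $b_t$-trimming, and only the last term of (4) survives. The error is at most $(1-b)^{T-1}D_f(Q_T\,\|\,R_T)$ for every $f$, including Jensen–Shannon. The lower bounds below therefore have to exploit exaggeration.

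### 2.4 Convergence Analysis for Weak Updates

We begin with the power divergences, where we can identify the constant.

**Theorem 1.** *Let $p>1$.*

1. *With $m_t=\big(\frac{T-t+1}{T}\big)^p$ and any $(f_p,K)$-learner, Algorithm 1 satisfies*
$$
D_p(M_T\,\|\,P_d)\le\frac{p^p\,K}{T^{p-1}}.
$$
2. *For every $T$ and $0<K'<K$, there is an $(f_p,K)$-learner all of whose $T$-mixtures $M$ have $D_p(M\,\|\,P_d)\ge K'/T^{p-1}$.*
3. *For every $\xi\in(0,1)$ there are $K_1,\varepsilon_1>0$ with the following property. For all $K\ge K_1$ and $0<\varepsilon\le\varepsilon_1$, there is an $(f_p,K)$-learner that has a $T$-mixture $M$ with $D_p(M\,\|\,P_d)\le\varepsilon$ only if*
$$
T^{p-1}\ge(1-\xi)\,p^pK/\varepsilon .
$$

**Proof.** Put $y=(T-t+1)/T$. Then $\alpha_t=y^p-(y-1/T)^p\le py^{p-1}/T$, so
$$
\alpha_tb_t^{p-1}=\alpha_t^p/y^{p(p-1)}\le(p/T)^p .
$$
Lemmas 1 and 3 give part 1. For parts 2 and 3, see Appendices A.4 and A.5. ∎

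Thus, as $K\to\infty$ and $\varepsilon\to0$, the number of components needed to reduce the error from $K$ to $\varepsilon$ is $(1+o(1))(p^pK/\varepsilon)^{1/(p-1)}$. For $\chi^2$ this is $(4+o(1))K/\varepsilon$.

For arbitrary divergences we use a single schedule,
$$
m_t=\exp\Big(1-\frac{T}{T-t+1}\Big),\qquad t=1,\dots,T. \tag{7}
$$
The deciding property of $f$ is the following one, known as the $\nabla_2$ condition in the theory of Orlicz spaces [12]:
$$
\text{there are } a,\kappa,v_0>1 \text{ such that } f(av)\ge\kappa a f(v)\text{ for all }v\ge v_0. \tag{G}
$$

**Theorem 2.** *Let $f\in\mathcal F$.*

1. *If (G) holds, there is $\nu>0$, depending only on $f$, with the following property. For every $K\le K_0$ and every $(f,K)$-learner, Algorithm 1 with weights (7) satisfies*
$$
D_f(M_T\,\|\,P_d)\le C(f,K_0)\,K\,T^{-\nu}.
$$
2. *If (G) fails, then for every $T$ and $0<K'<K<f(0)+f^\circ(0)$ there is an $(f,K)$-learner all of whose $T$-mixtures $M$ have $D_f(M\,\|\,P_d)\ge K'$.*

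**Proof.** See Appendices A.3 and A.4. ∎

One fit to $P_d$ already has error at most $K$. So there is no intermediate behaviour: the optimal worst-case error either decays at least polynomially or does not decay at all.

**Theorem 3.** *Let $f,g\in\mathcal F$ with $g\le f$. Suppose that, for some $k$, we have $f(2x)\le2^kf(x)$ for all $x\ge2$. For every $K_0>0$ there are $c,C>0$ such that, for all $T\ge2$ and $0<K\le K_0$:*

1. *Algorithm 1 with weights (7) and any $(f,K)$-learner satisfies $D_g(M_T\,\|\,P_d)\le CK\Lambda(T)$.*
2. *There is an $(f,K)$-learner all of whose $T$-mixtures $M$ have $D_g(M\,\|\,P_d)\ge cK\Lambda(T)$.*

**Proof.** See Appendices A.3 and A.4. ∎

**Remark 2.** Neither (5) nor (7) involves $f$, $g$ or $K$. The target (1) is optimal for all divergences at once over one exact step. Theorem 3 gives the same universality, up to constants, over a whole run of inexact steps.

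**Remark 3.** The generators satisfy
$$
x\log x-(x+1)\log\tfrac{x+1}2\ \le\ x\log x-x+1\ \le\ (x-1)^2,
$$
and they grow like $x$, $x\log x$ and $x^2$. Inserting them in (6) gives the third and fourth rows of the table in Section 1.1. Condition (G) fails for all the divergences in the last row.

### 2.5 Convergence Analysis for the Greedy Target

We now return to the target (1). Its guarantee in [1] can be freed of the extra assumptions.

**Lemma 5.** *For every $f\in\mathcal F$, $\beta\in(0,1]$ and all distributions $M,Q$,*
$$
D_f\big((1-\beta)M+\beta Q\,\|\,P_d\big)\le(1-\beta)\,D_f(M\,\|\,P_d)+\beta\,D_f(Q\,\|\,Q^*_\beta).
$$

**Proof.** See Appendix A.6. ∎

However, no analysis of that target can yield Theorem 1.

**Theorem 4.** *Run AdaGAN for $T$ rounds with $\beta_1=1$, exact targets (1), and any rule that chooses $\beta_t\in(0,1]$ from the earlier rounds. For all $p>1$ and $0<K'<K$, there is an $(f_p,K)$-learner, whose answers may depend on the earlier rounds, for which the output $M$ has $D_p(M\,\|\,P_d)\ge K'/p$.*

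**Proof.** See Appendix A.7. ∎

The learner in the proof leaves a tiny region uncovered. The target (1) tries to fill that region in one step, so it has density about $1/\beta_t$ there. An exaggeration placed in the region is then not diluted by the weight $\beta_t$.

### 2.6 Weak to Strong Learnability

Call a learner *$\gamma$-weak* if it satisfies (2) on every submitted target, where $M$ is the model held at the time of the call. We start from a model with finite error. Later models are mixtures of this initial model and the learner's answers.

**Corollary 1.** *Let $f\in\mathcal F$.*

1. *If $\gamma<1$, each AdaGAN step multiplies the error by at most $1-\beta(1-\gamma)$.*
2. *If (G) holds, exponential convergence is achievable for every finite $\gamma$.*
3. *If (G) fails and $\gamma>1$, then for every $T$ and $\theta<1$ there are an initial model with positive error and a $\gamma$-weak learner such that $T$ calls cannot bring the error below $\theta$ times its initial value.*
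4. *For $D_p$ and $\gamma\ge1$, each block of $\lceil(ep^p\gamma)^{1/(p-1)}\rceil$ calls can divide the error by $e$. No procedure guarantees, after $T$ calls, a reduction factor smaller than $\frac12\exp\big(-(p-1)(2/\gamma)^{1/(p-1)}T\big)$.*

**Proof.** Part 1 is Lemma 5.

For part 2, let $K_0$ be $\gamma$ times the initial error. Hold $M$ fixed, run Algorithm 1 for $n$ rounds, and replace $M$ by its output. During the block, the learner has error at most $K=\gamma D_f(M\,\|\,P_d)\le K_0$. By Theorem 2 the error is halved once $C\gamma n^{-\nu}\le1/2$, and we repeat with the same $n$. Using Theorem 1 instead gives the first claim of part 4.

For part 3, take the learner of Theorem 2(2) for $T+1$ components, with $K'=\max(\theta,1/\gamma)K$. Start from its answer to $P_d$, whose error is at most $K$. Every reachable model has error at least $K'\ge K/\gamma$, so (2) holds throughout, and $K'\ge\theta K$.

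The second claim of part 4 is proved in Appendix A.4. ∎

The threshold for $\gamma$ is therefore $\infty$ under (G) and $1$ otherwise. For Jensen–Shannon, the case of the original GAN, the range $\gamma<\beta/4$ of [1, Corollary 3] widens to $\gamma<1$, and no threshold above $1$ is possible.

## 3 PeelGAN

### 3.1 How to compute the reweighting

Suppose $R_t$ is represented by weights $w_i$ on a sample $X_1,\dots,X_N$. A discriminator $d$ between $R_t$ and $Q_t$ gives density ratio estimates $u_i=(1-d(X_i))/d(X_i)$. As in [2], this can be the discriminator already trained in round $t$. Steps 2 and 3 become
$$
\text{solve }\ \sum_iw_i\min(1,u_i/h)=b_t\ \text{ for } h,\qquad\text{then set }\ w_i\leftarrow\frac{w_i\,(1-u_i/h)_+}{1-b_t}.
$$
The equation is monotone and piecewise linear in $1/h$, so sorting the $u_i$ solves it.

Like the theorems of [1], ours concern population distributions and exact density ratios. Lemma 1, though, holds for any trimmings. A suboptimal trimming changes its own term in (4) and leaves the identity $P_d=\sum_t\alpha_tS_t$ intact.

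### 3.2 How to proceed without a horizon

For $\chi^2$, the optimal constant can also be reached by improving the model in every round. We use the "TopK" heuristic from the experiments of [1], which keeps the examples that the current mixture covers worst. The point is to choose its threshold and mixture weight correctly.

**Proposition 1.** *Let $D=\chi^2(M\,\|\,P_d)\in(0,\infty)$ and $y=1+D-dM/dP_d$. Let $s>0$ maximize $s^2P_d(y\ge s)$, and put $r=P_d(y\ge s)$ and $\tau=sr/(K+1)$. If $\chi^2\big(Q\,\|\,P_d(\cdot\mid y\ge s)\big)\le K$, then $M'=(M+\tau Q)/(1+\tau)$ satisfies*
$$
\frac1{\chi^2(M'\,\|\,P_d)}\ \ge\ \frac1{D}+\frac1{4(K+1)}.
$$
*Starting from one fit to $P_d$, the error with $T$ components is thus at most $4(K+1)/(T+3)$.*

**Proof.** All expectations are under $P_d$. We have $\mathbb Ey=D$ and $\mathbb Ey^2=D(1+D)$. The function $x^2P_d(y\ge x)$ is upper semicontinuous and vanishes for $x>1+D$, so it attains its maximum $A$ on $[0,\infty)$. Since
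$$
D\le\mathbb Ey_+\le\int_0^\infty\min(1,A/x^2)\,dx=2\sqrt A,
$$
we get $s^2r\ge D^2/4$.

The density $q=dQ/dP_d$ vanishes off $\{y\ge s\}$. Hence $\mathbb E[yq]\ge s$ and $\mathbb Eq^2\le(K+1)/r$, which gives
$$
\mathbb E(y-\tau q)^2\le D(1+D)-\frac{s^2r}{K+1}.
$$
Let $D'=\chi^2(M'\,\|\,P_d)$, $c=D/(1+D)$ and $c'=D'/(1+D')$. Then
$$
c'=\min_\zeta\mathbb E\Big(1-\zeta\frac{dM'}{dP_d}\Big)^2\le\frac{\mathbb E(y-\tau q)^2}{(1+D)^2}\le c-\frac{c^2}{4(K+1)}.
$$
It follows that $1/c'\ge1/c+1/(4(K+1))$. Since $1/c=1+1/D$ and $1/c'=1+1/D'$, this is the claim. ∎

## 4 Conclusion

A generative learner with a fixed error can be boosted by additive mixtures, in the same divergence, exactly when $f$ satisfies (G). One procedure attains the optimal rate for all divergences with a doubling condition. With suitable weights it also attains the optimal constant for the power divergences, where the greedy target of AdaGAN can fail to converge.

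We have not determined the exact constant for each fixed $K$, or the exact rate when the doubling condition fails. We also give no finite-sample analysis and no experiments. When $f^\circ(0)=\infty$, our assumption requires each component to be absolutely continuous with respect to its target, and it remains to be seen how closely trained generators can meet this requirement.

## A Proofs

### A.1 Proof of Lemma 2

Let $s^*$ be the $R$-density of $S$, and let $s\le1/b$ be that of another $b$-trimming. Both have mean one. By (3), it suffices to find a constant $\ell$ such that, pointwise,
$$
\psi_u(s)-\ell s\ge\psi_u(s^*)-\ell s^*. \tag{8}
$$

In the nondegenerate case, $s^*=\min(1/b,u/c)$ with $c=bh$. Let $\ell$ be a subgradient of $f^\circ$ at $1/c$. The function $f^\circ(x)-\ell x$ is minimal at $1/c$ and nonincreasing on $[0,1/c]$. There are three cases.

- If $0<u\le h$, then $s^*/u=1/c$.
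- If $u>h$, then $s/u\le s^*/u\le1/c$.
- If $u=0$, then $s^*=0$ and $\ell\le f(0)$.

In each of them (8) follows.

In the degenerate case with $f(0)<\infty$, take $\ell=f(0)$. Then $f^\circ(x)-\ell x$ is nonincreasing, and $s\le s^*$ on $\{u>0\}$. On $\{u=0\}$ both sides of (8) vanish.

In the degenerate case with $f(0)=\infty$, a trimming with finite divergence must vanish on $\{u=0\}$. This forces $R(u>0)=b$ and $s=s^*$ almost everywhere.

Finally, $R$ is itself a $b$-trimming of $R$, which gives the last claim. ∎

### A.2 Proof of Lemma 4

Write $K=D_f(Q\,\|\,R)$. Lemma 2 and $g\le f$ give $D_g(Q\,\|\,S)\le K$. This proves the lemma on any range of $b$ where $\Lambda(1/(4b))$ is bounded away from zero.

If $f^\circ(0)<\infty$, letting $v\to\infty$ in (6) gives $\Lambda\ge g^\circ(0)/f^\circ(0)>0$, and we are done. So assume that $f^\circ(0)=\infty$, and hence $Q\ll R$. We need only treat $b$ so small that $x=1/(2b)$ satisfies $x\ge2$ and $K_0x/f(x)<1/2$.

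Since $f(u)/u$ is nondecreasing on $[1,\infty)$,
$$
\mathbb E_R[u\mathbf 1_{u>x}]\le Kx/f(x)<1/2 .
$$
Hence $B(x)>1/(2x)=b$. So we are in the nondegenerate case, and $h>x$. The number $c=bh=\mathbb E_R\min(u,h)$ therefore satisfies $0\le1-c\le Kx/f(x)<1/2$.

We have $dQ/dS=\max(c,bu)$ and $S\le R/b$, and $g$ is nonincreasing on $(0,1]$. Thus
$$
D_g(Q\,\|\,S)\le g(c)+\tfrac1b\,\mathbb E_R\big[g(bu)\mathbf 1_{bu>1}\big]\le2(1-c)\,g(1/2)+\Lambda(1/b)\,K .
$$
The second inequality uses convexity of $g$ on $[1/2,1]$, and (6) with $v=bu$. Taking $v=2$ in (6) gives $x/f(x)\le2\Lambda(x/2)/g(2)$. Since $x/2=1/(4b)$, we conclude that
$$
D_g(Q\,\|\,S)\le\Big(1+\frac{4g(1/2)}{g(2)}\Big)\Lambda\!\left(\tfrac1{4b}\right)K. \qquad ∎
$$

### A.3 Proof of the upper bounds in Theorems 2 and 3

Put $n=T-t+1$ and $L_t=T/n=1+\log(1/m_t)$. For $n\ge2$,
$$
b_t=1-e^{-T/(n(n-1))}\le2T/n^2=2L_t^2/T,
$$
and the bound $b_t\le2L_t^2/T$ is trivial for $n=1$. Lemmas 1 and 4 give
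$$
D_g(M_T\,\|\,P_d)\le CK\sum_t\alpha_t\,\Lambda\!\Big(\frac T{8L_t^2}\Big). \tag{9}
$$
With $m_{T+1}=0$ we have $\alpha_t=m_t-m_{t+1}$. So for every $j>0$, uniformly in $T$,
$$
\sum_t\alpha_tL_t^j\le\int_0^1\big(1+\log(1/m)\big)^j\,dm<\infty. \tag{10}
$$

*Theorem 2(1).* Take $g=f$, $\varphi(v)=f(v)/v$ and $\nu=\log\kappa/\log a$. For $x\ge1$ we have $\Lambda(x)=\sup_{v>1}\varphi(v)/\varphi(xv)$. Iterating (G) gives $\varphi(xv)\ge x^\nu\varphi(v)/\kappa$ for $x\ge1$ and $v\ge v_0$. If $1<v<v_0\le x$, then
$$
\varphi(v)/\varphi(xv)\le\varphi(v_0)/\varphi(x)\le\kappa(v_0/x)^\nu .
$$
Together with $\Lambda\le1$, this shows that $\Lambda(x)\le\kappa(v_0/x)^\nu$ for all $x>0$. Now apply (9), and (10) with $j=2\nu$.

*Theorem 3(1).* For $2\le x\le T$ and $v>1$, the doubling condition gives $f(Tv)\le(2T/x)^kf(xv)$. Hence $\Lambda(x)\le(2T/x)^k\Lambda(T)$. For $x<2$, the case $x=2$ gives $\Lambda(x)\le1\le T^k\Lambda(T)/\Lambda(2)$. Thus
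$$
\Lambda(x)\le(2T/x)^k\Lambda(T)/\Lambda(2)\qquad\text{for all }0<x\le T.
$$
Now apply (9), and (10) with $j=2k$. ∎

### A.4 Proof of the lower bounds on the rates

Let $R\ll P_d$, let $I\subset[0,1]$ be an interval, and let $0<\mu\le R(I)$. There is a set $A\subset I$ with
$$
R(A)=\mu,\qquad P_d(A)\le\mu\,P_d(I)/R(I). \tag{11}
$$
Indeed, since $R$ has no atoms, we can take the part of $I$ of $R$-mass $\mu$ on which $dR/dP_d$ is largest.

For $z>1$ and $0<\mu<1/z$, the *$(\mu,z)$-spike* of $R$ is defined as follows. Take $A$ as in (11) with $I=[0,1]$. Put $Q=zR$ on $A$ and $Q=z_0R$ elsewhere, where $z_0=(1-\mu z)/(1-\mu)$. Then
$$
D_f(Q\,\|\,R)=\mu f(z)+(1-\mu)f(z_0),\qquad 1-\mu z\le z_0\le1. \tag{12}
$$

**Lemma 6.** *Let $g\in\mathcal F$ and $g_+(v)=g(\max(v,1))$. If each $Q_t$ is a $(\mu_t,z)$-spike of an arbitrary target, then for all mixture weights,*
$$
D_g\Big(\sum_{t=1}^T\alpha_tQ_t\,\Big\|\,P_d\Big)\ge\sum_{t=1}^T\mu_t\,g_+(\alpha_tz).
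$$
*If all $\mu_t=\mu$ and $z=Tv$ with $v>1$, the right side is at least $T\mu\,g(v)$.*

**Proof.** The function $g_+$ is convex and nonnegative, with $g_+(0)=0$. So it is superadditive, and $a\,g_+(y/a)$ is nonincreasing in $a$. Let $q_t=dQ_t/dP_d$. By superadditivity and Jensen's inequality, the divergence is at least
$$
\sum_t\int_{A_t}g_+(\alpha_tq_t)\,dP_d\ \ge\ \sum_tP_d(A_t)\,g_+\!\Big(\frac{\alpha_tz\mu_t}{P_d(A_t)}\Big).
$$
The first claim follows from $P_d(A_t)\le\mu_t$. The second is Jensen's inequality over $t$. ∎

*Theorem 1(2), and Theorem 2(2) when $f^\circ(0)=\infty$.* Fix $K''\in(K',K)$. Let the learner return spikes with $z=Tv$ and $\mu=K''/f(z)$. As $v\to\infty$ we have $\mu z\to0$, so by (12) its error is at most $K$ for large $v$. By Lemma 6, all its $T$-mixtures have error at least $K''\,Tf(v)/f(Tv)$.

For $f=f_p$, the ratio $Tf(v)/f(Tv)$ tends to $T^{1-p}$. If (G) fails, it tends to $1$ along some sequence $v\to\infty$. Both claims follow by taking $v$ large, along that sequence in the second case.

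*Theorem 2(2) when $f^\circ(0)<\infty$.* By continuity there is $c\in(0,1)$ with $f(c)+(1-c)f^\circ(0)=K$. Let the learner return $cR+(1-c)\delta_2$, where $\delta_2$ is the point mass at $2$. Its error is $K$. Every mixture of its answers has singular mass $1-c$, and so has error at least $K$ by Jensen's inequality.

*Theorem 3(2).* Choose $v>1$ with $Tg(v)/f(Tv)\ge\Lambda(T)/2$. Use spikes with
$$
z=Tv,\qquad\mu=\frac K{C_0f(z)},\qquad C_0=1+\frac{4(K_0+f(1/2))}{f(2)}.
$$
As $z\ge2$, we have $z\le2f(z)/f(2)$, and so $\mu z\le1/2$. By convexity,
$$
f(z_0)\le2\mu zf(1/2)\le4\mu f(z)f(1/2)/f(2).
$$
Hence (12) is at most $C_0\mu f(z)=K$. Lemma 6 gives the lower bound $K\Lambda(T)/(2C_0)$.

*Corollary 1(4).* Define
$$
K_1=1,\qquad H_t=\sum_{s\le t}K_s^{-1/(p-1)},\qquad K_{t+1}=\tfrac\gamma2H_t^{1-p}.
$$
Then $H_{t+1}=\big(1+(2/\gamma)^{1/(p-1)}\big)H_t$. For $t\le T+1$, let $Q_t$ be a $(\mu_t,z)$-spike of its target, with $\mu_t=\frac34K_tz^{-p}$. The initial model is $Q_1$, with target $P_d$. For large $z$, (12) shows that $Q_t$ has error at most $K_t$.

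We have $f_p(\max(v,1))\ge v^p-pv$ for all $v\ge0$. By Lemma 6 and Hölder's inequality, any mixture of $Q_1,\dots,Q_t$ has error at least
$$
\tfrac34\sum_{s\le t}\alpha_s^pK_s-p\max_s\mu_sz\ \ge\ \tfrac34H_t^{1-p}-p\max_s\mu_sz .
$$
For large $z$ this is at least $\frac12H_t^{1-p}$, for all $t\le T+1$. The learner is therefore $\gamma$-weak. The initial error is at most $1$, and after $T$ calls the error is at least
$$
\tfrac12H_{T+1}^{1-p}\ge\tfrac12\exp\big(-(p-1)(2/\gamma)^{1/(p-1)}T\big). \qquad ∎
$$

### A.5 Proof of Theorem 1(3)

The learner below neglects the left end of every target. To cover points near $0$, a procedure must submit concentrated targets, and spikes on those are more costly.

Choose $\eta\in(0,1/2]$ with $(1-\eta)^{2p}/(1+\eta)\ge1-\xi$. Let $K\ge K_1:=\eta^{-p}$ and $\varepsilon\le1$, and put
$$
J=K+1-\eta^{1-p},\qquad\delta=\eta\varepsilon/p,\qquad z=(J/\delta)^{1/(p-1)},\qquad\mu=\delta/z.
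$$
Then $J\ge\max(1,(1-\eta)K)$, $\mu z^p=J$ and $\mu\le1-\eta$.

Given a target $R$, choose $y\in(0,1)$ with $R([0,y])=1-\eta$. Let $R'$ be $R$ conditioned on $(y,1]$, and take $A\subset[0,y]$ as in (11). The learner returns
$$
Q=(1-\delta)R'+zR|_A .
$$
This is a distribution, and $1+D_p(Q\,\|\,R)\le\eta^{1-p}+J=K+1$. Since $P_d(A)\le\mu y/(1-\eta)$, Jensen's inequality gives
$$
\int_A\Big(\frac{dQ}{dP_d}\Big)^pdP_d\ \ge\ \frac{(z\mu)^p}{P_d(A)^{p-1}}\ \ge\ J(1-\eta)^{p-1}y^{1-p}.
$$

Consider a $T$-mixture $M=\sum_t\alpha_tQ_t$, and put $M'=\sum_t\alpha_tR'_t$. By superadditivity of $x^p$,
$$
1+D_p(M\,\|\,P_d)\ge(1-\delta)^p\big(1+D_p(M'\,\|\,P_d)\big)+(1-\eta)^pK\sum_t\alpha_t^py_t^{1-p}.
$$
Let $\phi(x)=x^{1/p-1}$. This function is decreasing and $R'_t$ is carried by $(y_t,1]$. Hence
$$
\sum_t\alpha_t^py_t^{1-p}\ \ge\ T^{1-p}\Big(\sum_t\alpha_t\phi(y_t)\Big)^p\ \ge\ T^{1-p}\Big(\int\phi\,dM'\Big)^p.
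$$
Suppose that $D_p(M\,\|\,P_d)\le\varepsilon$. Since $(1-\delta)^p\ge1-\eta\varepsilon\ge1/2$, we obtain
$$
\tfrac12D_p(M'\,\|\,P_d)+(1-\eta)^pK\,T^{1-p}\Big(\int\phi\,dM'\Big)^p\le(1+\eta)\varepsilon. \tag{13}
$$

In particular, $D_p(M'\,\|\,P_d)\le3\varepsilon$. By Pinsker's inequality and $x\log x\le(x^p-x)/(p-1)$,
$$
\sup_E|M'(E)-P_d(E)|\le\sqrt{3\varepsilon/(2(p-1))}.
$$
Since $\int\phi\,dP_d=p$, we can fix $N$ with $\int\min(\phi,N)\,dP_d>(1-\eta)p$. So there is $\varepsilon_1\le1$, depending only on $p$ and $\eta$, such that $\varepsilon\le\varepsilon_1$ implies $\int\phi\,dM'\ge(1-\eta)p$. Inserting this in (13) gives
$$
T^{p-1}\ge\frac{(1-\eta)^{2p}}{1+\eta}\cdot\frac{p^pK}\varepsilon\ge(1-\xi)\frac{p^pK}{\varepsilon}. \qquad ∎
$$

### A.6 Proof of Lemma 5

For $\beta=1$ we have $Q^*_\beta=P_d$, and there is nothing to prove. Let $\beta<1$, and let $u$ be the $P_d$-density of the absolutely continuous part of $M$. Then $P_d=(1-\beta)S+\beta Q^*_\beta$, where $S$ is the distribution with $P_d$-density
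$$
s=\frac{\min\big(1,\ 1-\lambda+(1-\beta)u\big)}{1-\beta}.
$$
By joint convexity, it suffices to prove that $D_f(M\,\|\,S)\le D_f(M\,\|\,P_d)$.

Put $u_0=(\lambda-\beta)/(1-\beta)$. As a function of $u$, the density $s$ is nondecreasing and equals $1$ at $u_0$. If $u_0=0$, then $s\ge1$ everywhere, so $S=P_d$.

Suppose that $u_0>0$. Since $s/u$ is nonincreasing in $u$, it lies between $1/u$ and $1/u_0$ for every $u>0$. Let $\ell$ be a subgradient of $f^\circ$ at $1/u_0$. The convex function $f^\circ(x)-\ell x$ is minimal at $1/u_0$, so its value at $s/u$ is at most its value at $1/u$. That is,
$$
\psi_u(s)\le\psi_u(1)+\ell(s-1).
$$
This also holds at $u=0$, where $s\le1$ and $\ell\le f(0)$. Integrating against $P_d$ and using (3) completes the proof. ∎

### A.7 Proof of Theorem 4

Fix $J\in(K',K)$ and a small $\delta>0$. The learner maintains sets $[0,1]=H_0\supset H_1\supset\cdots$ of positive measure, with $Q_t(H_t)=0$. The current model thus vanishes on $H_{t-1}$. By (1), the target $R_t$ has the constant density $\lambda_t/\beta_t$ there, where $\lambda_1=1$.

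In round $t$, choose disjoint sets $A_t,H_t\subset H_{t-1}$ of positive measure. Define $Q_t$ to be:

- zero on $H_t$;
- $z_tR_t$ on $A_t$, where $R_t(A_t)z_t^p=J$;
- elsewhere, the multiple of $R_t$ that makes $Q_t$ a distribution.

As the two sets shrink, $Q_t(A_t)\to0$, $\|Q_t-R_t\|_1\to0$ and $D_p(Q_t\,\|\,R_t)\to J$. Take them so small that the first two quantities are at most $\delta$ and the third is at most $K$.

By Lemma 5 with $f(x)=|x-1|$ and induction, every intermediate model is within $\delta$ of $P_d$ in $L^1$. Integrating (1) then gives $\beta_t\le(\lambda_t-1+\beta_t)_++\delta$. So $\lambda_t\ge1-\delta$ whenever $\beta_t>\delta$.

The final weights are $\alpha_t=\beta_tW_t$, where $W_t=\prod_{s>t}(1-\beta_s)=\alpha_1+\dots+\alpha_t$. Hence
$$
\sum_t\alpha_tW_t^{p-1}\ge\int_0^1w^{p-1}\,dw=\frac1p,
$$
and the rounds with $\beta_t\le\delta$ contribute at most $T\delta$ to this sum.

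Split each $Q_t$ into its parts on and off $A_t$. The parts off the sets $A_t$ have total weighted mass at least $1-\delta$. By superadditivity of $x^p$ and Jensen's inequality,
$$
\begin{aligned}
1+D_p(M\,\|\,P_d)&\ge(1-\delta)^p+J\sum_t\alpha_t^p(\lambda_t/\beta_t)^{p-1}\\
&\ge(1-\delta)^p+J(1-\delta)^{p-1}\Big(\frac1p-T\delta\Big).
\end{aligned}
$$
For small enough $\delta$, the right side is at least $1+K'/p$. ∎
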